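\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{A short proof of null controllability for a one-dimensional ODE-heat system with boundary and internal couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boutaayamou, Et-tahri and Maniar proved the null controllability of a one-dimensional ODE-heat system with bounded potentials whose coupling constants satisfy $\mu\kappa>0$. Their controls are Neumann controls in $H^{1/4}$ for compatible $H^1$ data, and distributed controls for $L^2$ data. We give a short proof of both results. It rests on one pointwise identity in which the interior gradient term cancels exactly. This identity gives a Carleman estimate in small time, with no large parameters and no interior estimate of any derivative. As a by-product, the boundary result holds for every real $\mu$ and every $\kappa\neq0$.
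\end{abstract}

\section{Introduction and main results}

A rod that exchanges heat at one end with a small, well-mixed body is described by a heat equation coupled to an ordinary differential equation. A basic question is whether the heat flux at the other end can bring both rod and body to rest. Given $T,\ell>0$ and $Q_\ell:=(0,\ell)\times(0,T)$, we study this question for
\begin{equation}\label{s0}
\left\{
\begin{aligned}
&y_t-y_{xx}+a(x,t)y+b(x,t)z(t)=0 &&\text{in } Q_\ell,\\
&z'(t)+c(t)z(t)-\kappa y_x(0,t)=0 &&\text{in } (0,T),\\
&y(0,t)=\mu z(t),\quad y_x(\ell,t)=u(t) &&\text{in } (0,T),\\
&y(\cdot,0)=y_0,\quad z(0)=z_0.
\end{aligned}
\right.
\end{equation}
All quantities are real, and $u$ is the control. The hypotheses are those of Boutaayamou, Et-tahri and Maniar \cite{BEM}.
\begin{itemize}
\item The potentials satisfy
\begin{equation}\label{H1}
a,b\in L^\infty(Q_\ell),\qquad c\in L^\infty(0,T).
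\end{equation}
\item The coupling constants satisfy
\begin{equation}\label{H2}
\mu\kappa>0.
\end{equation}
\end{itemize}
Our aim is a simpler proof of their main theorem.

\begin{theorem}[{\cite[Theorem 1]{BEM}}]\label{T1}
Assume \eqref{H1} and \eqref{H2}, with $T>0$ arbitrary. For every $(y_0,z_0)\in H^1(0,\ell)\times\mathbb R$ with $y_0(0)=\mu z_0$, there is $u\in H^{1/4}(0,T)$ for which \eqref{s0} has a unique strong solution, and this solution satisfies
\[
y(\cdot,T)=0\ \text{in }(0,\ell),\qquad z(T)=0.
\]
\end{theorem}

\begin{remark}
Our key estimate does not depend on the sign of $\mu\kappa$. In Appendix \ref{app} we deduce that \eqref{H2} can be replaced by $\kappa\ne0$ in Theorem \ref{T1}. The latter condition is necessary, as noted in \cite{BEM}: if $\kappa=0$, the control has no effect on $z$.
\end{remark}

Null controllability of the heat equation goes back to Fattorini and Russell \cite{FR} in one dimension, and to Lebeau and Robbiano \cite{LR} and Fursikov and Imanuvilov \cite{FI} for general domains and control regions. Autonomous systems close to \eqref{s0} have been treated by moments \cite{CIMO,HM} and by backstepping \cite{ZZX}. For a bounded time-dependent potential, Zhu \cite{Zhu} recently gave a proof without Carleman estimates, which concerns the scalar Dirichlet problem.

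The works closest to ours follow the Fursikov--Imanuvilov method. It was adapted to a fluid-solid model in \cite{DF}, to dynamic boundary conditions with surface diffusion in \cite{MMS}, and to one-dimensional dynamic boundary conditions in \cite{AJMZ}. B\'arcena-Petisco, Fern\'andez-Cara and Souza \cite[Lemma 2.6]{BFS} proved a Carleman estimate for a heat equation coupled to a boundary ODE with nonlocal terms. The estimates of \cite{AJMZ,BFS,BEM} all involve two large parameters and bound first and second derivatives of the solution.

As in \cite{BEM}, Theorem \ref{T1} is obtained by restriction from a problem on a longer interval:
\begin{equation}\label{s1}
\left\{
\begin{aligned}
&y_t-y_{xx}+ay+bz=\mathbf 1_\omega v &&\text{in } Q_L,\\
&z'+cz-\kappa y_x(0,t)=0 &&\text{in } (0,T),\\
&y(0,t)=\mu z(t),\quad y_x(L,t)=0 &&\text{in } (0,T),\\
&y(\cdot,0)=y_0,\quad z(0)=z_0.
\end{aligned}
\right.
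\end{equation}
We prove the corresponding result of \cite{BEM} in full as well. Put $\omega_T:=\omega\times(0,T)$.

\begin{theorem}[{\cite[Theorem 2]{BEM}}]\label{T2}
Assume \eqref{H2}. Let $L,T>0$, $a,b\in L^\infty(Q_L)$, $c\in L^\infty(0,T)$, and let $\omega\subset(0,L)$ be open and nonempty. There is $C>0$ such that, for every $(y_0,z_0)\in L^2(0,L)\times\mathbb R$, some $v\in L^2(\omega_T)$ with
\[
\|v\|_{L^2(\omega_T)}^2\le C\bigl(\|y_0\|_{L^2(0,L)}^2+|z_0|^2\bigr)
\]
steers the weak solution of \eqref{s1} to $y(\cdot,T)=0$, $z(T)=0$.
\end{theorem}

By the Hilbert uniqueness method \cite{HUM}, the task is to prove an observability inequality for the adjoint system
\begin{equation}\label{s2}
\left\{
\begin{aligned}
&\varphi_t+\varphi_{xx}=a\varphi &&\text{in } Q_L,\\
&r'+\mu\kappa\,\varphi_x(0,t)=cr+\kappa\int_0^L b\varphi\dd x &&\text{in } (0,T),\\
&\varphi(0,t)=r(t),\quad \varphi_x(L,t)=0 &&\text{in } (0,T),\\
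&\varphi(\cdot,T)=\varphi_T\in H^1(0,L),\quad r(T)=\varphi_T(0).
\end{aligned}
\right.
\end{equation}
We too use a Carleman estimate. It is weaker than that of \cite{BEM}, but it suffices, and three changes reduce its proof to about a page.
\begin{enumerate}
\item We split the conjugated heat operator so that the interior gradient term cancels identically (Lemma \ref{L1}). No local gradient term has to be removed afterwards, and the interior estimates of $\varphi_x$, $\varphi_{xx}$ and $\varphi_t$ all disappear.
\item We use the ODE only once, to substitute for a time derivative at $x=0$. In \cite{AJMZ,BEM} it is split and squared as a second operator, so that one of its cross terms cancels a boundary term of the heat operator. That boundary term is in fact of lower order.
\item Null controllability in a short time implies it in all longer times. We therefore use one explicit weight and absorb every error by taking $T$ small.
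\end{enumerate}

Several ingredients are borrowed. The singular time factor and the conjugation come from \cite{FI}, and pointwise weighted identities are a standard tool \cite{FLZ}. One-dimensional weights with a convexity condition outside $\omega$ appear, for instance, in \cite{BCG}. That small time can replace the large parameter is implicit in the usual threshold $s\ge C(T+T^2)$; see \cite{FG}. The nonlocal term is handled, as in \cite{BFS,BEM}, by making the weight smallest at the coupled end. Finally, the spatial part of Lemma \ref{L1} is the classical identity behind the Ermakov--Lewis invariant of $\psi''+q\psi=0$ \cite{Lewis}. Our contribution is to choose the splitting to match this identity and to show that it also controls the couplings.

\medskip
\noindent\textbf{Structure of the paper.} Section \ref{sec2} places the systems in the standard variational framework. Section \ref{sec3} proves the Carleman estimate and then Theorems \ref{T2} and \ref{T1}. Section \ref{sec4} contains closing comments. Appendix \ref{app}, which is not used elsewhere, removes the sign condition from Theorem \ref{T1}.

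\section{Functional setting and well-posedness}\label{sec2}

\subsection{General setting}

Write $Q:=Q_L$ and $H^{2,1}(Q):=L^2(0,T;H^2(0,L))\cap H^1(0,T;L^2(0,L))$, and similarly on $Q_\ell$. A \emph{strong solution} is a pair in $H^{2,1}\times H^1(0,T)$ that takes the prescribed data and satisfies the equations almost everywhere.

Assume \eqref{H2}. Following \cite{BEM}, we equip $\HH:=L^2(0,L)\times\mathbb R$ with the inner product
\[
\langle(y,z),(\varphi,\rho)\rangle:=\int_0^Ly\varphi\dd x+\frac\mu\kappa z\rho .
\]
On $\HH^1:=\{(y,z)\in H^1(0,L)\times\mathbb R:\ y(0)=\mu z\}$ consider the form
\[
\mathfrak a((y,z),(\varphi,\rho)):=\int_0^Ly'\varphi'\dd x.
\]
The space $\HH^1$ is complete for the norm $(\mathfrak a(U,U)+\|U\|_\HH^2)^{1/2}$. It is dense in $\HH$ because it contains $C_c^\infty(0,L)\times\{0\}$ and $(\mu,1)$.

Let $-\cA$ be the operator associated with $\mathfrak a$. For $(y,z)\in\HH^1$, the equality $\cA(y,z)=(h,\beta)$ means that
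\[
-\int_0^Ly'\varphi'\dd x=\int_0^Lh\varphi\dd x+\kappa^{-1}\beta\varphi(0)\qquad\text{for all }\varphi\in H^1(0,L).
\]
Testing first with $\varphi\in C_c^\infty(0,L)$ and then integrating by parts, we find
\[
D(\cA)=\{(y,z)\in\HH^1:\ y\in H^2(0,L),\ y'(L)=0\},\qquad \cA(y,z)=(y'',\kappa y'(0)).
\]
The potentials define uniformly bounded operators on $\HH$:
\[
\cB(t)(y,z):=(-ay-bz,-cz),\qquad
\cB(t)^*(\varphi,\rho)=\Bigl(-a\varphi,\,-c\rho-\frac\kappa\mu\int_0^Lb\varphi\dd x\Bigr).
\]
With $U=(y,z)$ and $\Phi=(\varphi,r/\mu)$, systems \eqref{s1} and \eqref{s2} become
\begin{equation}\label{abs}
U'=(\cA+\cB)U+(\mathbf 1_\omega v,0),\qquad -\Phi'=(\cA+\cB^*)\Phi .
\end{equation}

\subsection{Well-posedness and duality}

We use the following textbook theorem of J.-L.~Lions; see \cite{Lions61} or \cite[Chapter III]{Sho}.

\begin{proposition}\label{WP}
Let $V\subset H$ be separable Hilbert spaces with $V$ dense in $H$. Let $\mathfrak a$ be a nonnegative symmetric bilinear form with $\|U\|_V^2=\mathfrak a(U,U)+\|U\|_H^2$, and let $-A$ be its operator. Let $B(t)$ be a uniformly bounded, weakly measurable family of operators on $H$. For $U_0\in H$ and $F\in L^2(0,T;H)$, the problem $U'=(A+B)U+F$, $U(0)=U_0$, has a unique weak solution in
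\[
W:=L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];H).
\]
If $U_0\in V$, then $U\in H^1(0,T;H)\cap L^2(0,T;D(A))\cap C([0,T];V)$. The inner product in $H$ of two elements of $W$ is absolutely continuous in $t$ and obeys the product rule.
\end{proposition}

The regularity assertion is usually stated for $B=0$; the general case follows by including $BU$ in the source.

Thus \eqref{s1} has a unique weak solution, which is strong when $U_0=(y_0,z_0)\in\HH^1$. After time reversal, \eqref{s2} has a unique strong solution. The product rule and \eqref{abs} give
\begin{equation}\label{dual}
\langle U(T),\Phi(T)\rangle-\langle U_0,\Phi(0)\rangle=\int_{\omega_T}v\varphi\dd x\dd t .
\end{equation}
They also give $\frac{\mathrm d}{\mathrm dt}\|\Phi\|_\HH^2\ge-2\Lambda\|\Phi\|_\HH^2$, where $\Lambda$ is a bound for $\|\cB(t)\|$. Hence
\begin{equation}\label{energy}
\|\Phi(0)\|_\HH\le e^{\Lambda T}\|\Phi(t)\|_\HH,\qquad 0\le t\le T.
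\end{equation}

\section{Carleman estimate and proofs of the main results}\label{sec3}

\subsection{A Carleman estimate without gradient terms}

From now on we omit $\mathrm dx$ and $\mathrm dt$ in integrals. We begin with the identity.

\begin{lemma}\label{L1}
Let $w,q$ be smooth on $[0,L]\times(0,T)$ and let $\psi\in C^1((0,T);H^2(0,L))$. Set
\begin{align*}
I&:=w\psi_x^2-w_x\psi\psi_x+\bigl(wq+\tfrac12w_{xx}\bigr)\psi^2,\\
\Gamma&:=wq_x+2w_xq+\tfrac12w_{xxx}-\tfrac12q_t .
\end{align*}
Then, almost everywhere in $Q$,
\begin{equation}\label{id}
(\psi_t-2w\psi_x+w_x\psi)(\psi_{xx}+q\psi)
=\Gamma\psi^2+(\psi_t\psi_x-I)_x+\tfrac12(q\psi^2-\psi_x^2)_t .
\end{equation}
\end{lemma}

\begin{proof}
When $I$ is differentiated in $x$, the two terms $w_x\psi_x^2$ cancel, and so do the two terms $w_{xx}\psi\psi_x$. What remains is
\[
I_x=(2w\psi_x-w_x\psi)(\psi_{xx}+q\psi)+\bigl(wq_x+2w_xq+\tfrac12w_{xxx}\bigr)\psi^2.
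\]
Combine this with
$\psi_t(\psi_{xx}+q\psi)=(\psi_t\psi_x)_x+\tfrac12(q\psi^2-\psi_x^2)_t-\tfrac12q_t\psi^2$.
\end{proof}

To define the weight, fix $x_1<x_2$ with $[x_1,x_2]\subset\omega$. Choose a smooth $\chi:[0,L]\to[0,1]$ equal to $1$ on $[0,x_1]$ and to $0$ on $[x_2,L]$, and put $\eta(x):=\chi(x)e^x+(1-\chi(x))e^{L-x}$. Then
\begin{equation}\label{eta}
1=\eta(0)\le\eta\le e^L,\qquad \eta'(0)=1,\qquad \eta'(L)=-1,\qquad (\eta')^2\eta''\ge1\ \text{ on }[0,L]\setminus\omega .
\end{equation}
Set
\[
\theta(t):=\frac1{t(T-t)},\qquad \alpha(x,t):=\theta(t)\bigl(2e^L-\eta(x)\bigr),\qquad \hat\alpha(t):=\alpha(0,t).
\]
We have $\theta\le\alpha\le\hat\alpha$, and in particular $\theta^3e^{-2\alpha}\le1$. Moreover $\theta\ge4/T^2$, $\theta'=(2t-T)\theta^2$ and $\theta''=2(T^2-3t(T-t))\theta^3$. So for $T\le1$,
\begin{equation}\label{theta}
1\le T\theta\le\theta,\qquad |\theta'|\le T\theta^2,\qquad |\theta''|\le2T\theta^3 .
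\end{equation}

\begin{proposition}\label{Car}
Let $k\in\mathbb R$. There are $T_0\in(0,1]$ and $C_0>0$, depending only on $L,\omega,k$, with the following property. Let $T\le T_0$, and let $\varphi\in H^{2,1}(Q)$ satisfy $\varphi_x(L,\cdot)=0$ and $r:=\varphi(0,\cdot)\in H^1(0,T)$. Put $f:=\varphi_t+\varphi_{xx}$ and $g:=r'+k\varphi_x(0,\cdot)$. Then
\begin{equation}\label{carleman}
\int_Q\theta^3e^{-2\alpha}\varphi^2+\int_0^T\theta^3e^{-2\hat\alpha}r^2
\le C_0\Bigl(\int_Qe^{-2\alpha}f^2+\int_0^Te^{-2\hat\alpha}g^2+\int_{\omega_T}\varphi^2\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Throughout, $T\le1$, the constants $C$ depend only on $L,\omega,k$, and $O(T)$ denotes a function bounded in absolute value by $CT$.

We may assume $\varphi\in C^\infty([0,T];H^2(0,L))$. Indeed, reflect $\varphi$ evenly across $t=0$ and $t=T$ and mollify in $t$. This preserves the condition at $x=L$ and approximates $\varphi$ in $H^{2,1}(Q)$ and $r$ in $H^1(0,T)$, so every term of \eqref{carleman} converges.

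\smallskip
\noindent\textbf{Step 1. Conjugation.} Put
\[
\psi:=e^{-\alpha}\varphi,\qquad w:=-\alpha_x=\theta\eta',\qquad q:=w^2-2w_x+\alpha_t .
\]
Then $e^{-\alpha}\varphi_t=\psi_t+\alpha_t\psi$ and $e^{-\alpha}\varphi_x=\psi_x-w\psi$, and therefore
\[
e^{-\alpha}f=(\psi_t-2w\psi_x+w_x\psi)+(\psi_{xx}+q\psi).
\]
Since $XY\le(X+Y)^2$ for real $X,Y$, the left side of \eqref{id} is at most $e^{-2\alpha}f^2$. Integrate \eqref{id} over $Q$. The last term contributes nothing, because $e^{-\alpha}$ decays faster than any power of $1/\theta$ as $t\to0$ and $t\to T$. We obtain
\begin{equation}\label{three}
\int_Q\Gamma\psi^2+\int_0^T(I-\psi_t\psi_x)\big|_{x=0}+\int_0^T(\psi_t\psi_x-I)\big|_{x=L}\le\int_Qe^{-2\alpha}f^2 .
\end{equation}

\smallskip
\noindent\textbf{Step 2. The interior term.} Explicitly, $q=\theta^2(\eta')^2-2\theta\eta''+\theta'(2e^L-\eta)$. By \eqref{theta},
\[
q=\theta^2\bigl((\eta')^2+O(T)\bigr),\qquad q_x=\theta^2\bigl(2\eta'\eta''+O(T)\bigr),\qquad |q_t|+|w_{xx}|+|w_{xxx}|\le CT\theta^3 .
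\]
Hence, by \eqref{eta},
\begin{equation}\label{int}
\Gamma=\theta^3\bigl(4(\eta')^2\eta''+O(T)\bigr)\ge\theta^3(4-CT-C\mathbf 1_\omega).
\end{equation}

\smallskip
\noindent\textbf{Step 3. The boundary terms.} Let $E:=\theta\psi_x^2+\theta^3\psi^2$. Then $\psi_x^2\le TE$, $\theta^2|\psi\psi_x|\le E$ and $\theta|\psi\psi_x|\le TE$. With the bounds of Step 2, this gives
\[
I=\bigl(\eta'+O(T)\bigr)E .
\]
At $x=0$ we have $\eta'=1$ and $w=\theta$, and the definition of $g$ reads
\[
\psi_t=e^{-\hat\alpha}g-k\psi_x+(k\theta-\hat\alpha')\psi,\qquad\text{where } |k\theta-\hat\alpha'|\le CT\theta^2 .
\]
Multiplying by $\psi_x$ gives $\psi_t\psi_x\le e^{-2\hat\alpha}g^2+CTE$. Thus
\begin{equation}\label{left}
I-\psi_t\psi_x\ge(1-CT)E-e^{-2\hat\alpha}g^2\qquad\text{at }x=0 .
\end{equation}
At $x=L$ we have $\eta'=-1$, and the Neumann condition reads $\psi_x=-\theta\psi$. At this end, therefore, $\int_0^T\psi_t\psi_x=\frac12\int_0^T\theta'\psi^2\ge-T\int_0^TE$, and
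\begin{equation}\label{right}
\int_0^T(\psi_t\psi_x-I)\big|_{x=L}\ge(1-CT)\int_0^TE\big|_{x=L}.
\end{equation}

\smallskip
\noindent\textbf{Step 4. Conclusion.} Choose $T_0\le1$ so that $CT_0\le\frac12$ in \eqref{int}--\eqref{right}, and insert these bounds in \eqref{three}. Since $E\ge\theta^3\psi^2$,
\[
\int_Q\theta^3\psi^2+\frac12\int_0^T\theta^3\psi(0,t)^2\le\int_Qe^{-2\alpha}f^2+\int_0^Te^{-2\hat\alpha}g^2+C\int_{\omega_T}\theta^3\psi^2 .
\]
As $\theta^3\psi^2\le\varphi^2$, this proves \eqref{carleman}.
\end{proof}

\begin{remark}
If the first factor in \eqref{id} contained $\sigma w_x\psi$ instead of $w_x\psi$, the leading interior terms would be
\[
(1-\sigma)w_x\psi_x^2+(3+\sigma)w^2w_x\psi^2 .
\]
The splitting in \cite{BEM} corresponds, to leading order, to $\sigma=-2$. Since $w(0,t)>0>w(L,t)$, the derivative $w_x$ is negative somewhere. Any $\sigma<1$ thus leaves a local gradient term of the wrong sign, and further estimates are needed to remove it. The choice $\sigma=1$ avoids this term. It gives no bound on the interior gradient, but the right sides of \eqref{s2} contain no derivatives.
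\end{remark}

\begin{corollary}\label{Obs}
Assume \eqref{H2}. There is $T_1>0$, depending only on $L,\omega,\mu,\kappa$ and on upper bounds for $\|a\|_\infty,\|b\|_\infty,\|c\|_\infty$, such that for each $T\le T_1$ all strong solutions of \eqref{s2} satisfy
\begin{equation}\label{obs}
\|\Phi(0)\|_\HH^2\le C_T\int_{\omega_T}\varphi^2,\qquad \Phi=(\varphi,r/\mu),
\end{equation}
with $C_T$ independent of $\varphi_T$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{Car} with $k=\mu\kappa$, $f=a\varphi$ and $g=cr+\kappa\int_0^Lb\varphi$, and call $S$ the left side of \eqref{carleman}. Since $e^{-\hat\alpha}\le e^{-\alpha}$,
\[
e^{-2\hat\alpha}g^2\le2\|c\|_\infty^2e^{-2\hat\alpha}r^2+2\kappa^2L\|b\|_\infty^2\int_0^Le^{-2\alpha}\varphi^2 .
\]
Put $K:=\|a\|_\infty^2+2\|c\|_\infty^2+2\kappa^2L\|b\|_\infty^2$. Using $1\le T^3\theta^3$, we get
\[
S\le C_0KT^3S+C_0\int_{\omega_T}\varphi^2.
\]
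Choose $T_1\le T_0$ with $C_0KT_1^3\le\frac12$. For $T\le T_1$ we then have $S\le2C_0\int_{\omega_T}\varphi^2$. The weights have a positive lower bound for $T/4\le t\le3T/4$, so
\begin{equation}\label{mid}
\int_{T/4}^{3T/4}\bigl(\|\varphi(\cdot,t)\|_{L^2(0,L)}^2+r(t)^2\bigr)\le C_T'\int_{\omega_T}\varphi^2 .
\end{equation}
Together with \eqref{energy}, this gives \eqref{obs}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

We may assume $T\le T_1$. Otherwise we control on $(0,T_1)$ and extend both the control and the state by zero.

Let $U_0=(y_0,z_0)\in\HH$. The functions $\varphi|_{\omega_T}$, where $(\varphi,r)$ solves \eqref{s2}, form a subspace of $L^2(\omega_T)$. By \eqref{obs}, the linear form
\[
\varphi|_{\omega_T}\longmapsto-\langle U_0,\Phi(0)\rangle
\]
is well defined on this subspace and has norm at most $C_T^{1/2}\|U_0\|_\HH$. The Riesz theorem, applied in the closure of the subspace, gives $v\in L^2(\omega_T)$ with
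\[
\|v\|_{L^2(\omega_T)}^2\le C_T\|U_0\|_\HH^2,\qquad \int_{\omega_T}v\varphi=-\langle U_0,\Phi(0)\rangle\quad\text{for all }\varphi_T\in H^1(0,L).
\]
By \eqref{dual}, the corresponding state $U(T)$ is orthogonal to every $\Phi(T)=(\varphi_T,\varphi_T(0)/\mu)$. These pairs fill the dense subspace $\HH^1$, so $U(T)=0$. \qed

\subsection{Proof of Theorem \ref{T1}}

Take $L=\ell+1$ and $\omega=(\ell,L)$. Extend $a,b$ by zero and $y_0$ by the constant $y_0(\ell)$, so that $(y_0,z_0)\in\HH^1$. Theorem \ref{T2} gives a solution $(y,z)$ of \eqref{s1} that vanishes at time $T$, and it is strong by Proposition \ref{WP}. Since $\omega$ does not meet $(0,\ell)$, the pair $(y|_{Q_\ell},z)$ is a strong solution of \eqref{s0} with $u:=y_x(\ell,\cdot)$.

The trace map $y\mapsto y_x(\ell,\cdot)$ is bounded from $H^{2,1}(Q_\ell)$ to $H^{1/4}(0,T)$ \cite[Chapter 4, Theorem 2.1]{LM}, so $u\in H^{1/4}(0,T)$. Finally, the difference of two strong solutions of \eqref{s0} with this control solves \eqref{s1} on $(0,\ell)$ with zero data and $v=0$. It vanishes by Proposition \ref{WP}. \qed

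\section{Conclusion and further questions}\label{sec4}

Apart from standard well-posedness, duality and trace theory, both controllability theorems of \cite{BEM} follow from identity \eqref{id} and the three bounds \eqref{int}--\eqref{right}. We have not addressed the following questions.
\begin{itemize}
\item The ODE here is scalar, so the trace $\varphi(0,t)$ determines its adjoint state. Can the argument be adapted to the vector-valued ODE proposed in \cite{BEM}, under a suitable rank condition?
\item In several space dimensions the gradient term involves the Hessian of the weight, which a scalar correction cannot cancel in general. Is there a comparable shortcut in special geometries?
\end{itemize}

\appendix
\section{Removing the sign condition}\label{app}

\begin{proposition}\label{T3}
Under \eqref{H1}, the conclusion of Theorem \ref{T1} holds for all $\mu\in\mathbb R$ and $\kappa\neq0$.
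\end{proposition}

The proof of \eqref{mid} for strong solutions did not use \eqref{H2}, so we only need a substitute for Section \ref{sec2}. Let $X:=L^2(0,L)\times\mathbb R$ carry its usual norm, and write $\|\cdot\|$ for the norm of $L^2(0,L)$.

\begin{lemma}\label{LA}
Let $m,n\in\mathbb R$, and let $P(t)$ be a uniformly bounded, weakly measurable family of operators on $X$. For $F\in L^2(0,T;X)$ and $(y_0,z_0)\in H^1(0,L)\times\mathbb R$ with $y_0(0)=mz_0$, the problem
\[
(y_t,z')=(y_{xx},\,ny_x(0,t))+P(t)(y,z)+F,\qquad y(0,t)=mz(t),\qquad y_x(L,t)=0,
\]
has a unique strong solution with initial value $(y_0,z_0)$. It satisfies
\[
\sup_{[0,T]}\|(y,z)\|_X\le C\bigl(\|y_0'\|+|z_0|+\|F\|_{L^2(0,T;X)}\bigr).
\]
\end{lemma}

\begin{proof}
In terms of $Y:=y-mz$, the problem takes the form
\begin{equation}\label{dec}
(Y_t-Y_{xx},z')=G,\qquad Y(0,t)=Y_x(L,t)=0,
\end{equation}
where $G=R(Y,z)+(F_1-mF_2,F_2)$ and $R$ is linear. By Poincar\'e's inequality, at almost every time,
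\[
\|R(Y,z)\|_X\le C\bigl(|Y_x(0,t)|+\|Y_x\|+|z|\bigr).
\]
For a \emph{given} $G\in L^2(0,\tau;X)$ with $\tau\le\min(1,T)$, problem \eqref{dec} is decoupled. It has a unique strong solution, by Proposition \ref{WP} with $V=\{Y\in H^1(0,L):Y(0)=0\}$. Multiplying the first equation by $-Y_{xx}$ and integrating the second, we get
\[
N^2:=\sup_{[0,\tau]}\bigl(\|Y_x\|^2+z^2\bigr)+\int_0^\tau\|Y_{xx}\|^2\le C\bigl(\|y_0'\|^2+z_0^2+\|G\|_{L^2(0,\tau;X)}^2\bigr),
\]
with $C$ independent of $\tau$. Since $Y_x(L,t)=0$, we have $|Y_x(0,t)|^2\le2\|Y_x\|\|Y_{xx}\|$, and hence
\[
\|R(Y,z)\|_{L^2(0,\tau;X)}^2\le C\sqrt\tau\,N^2.
\]
So the affine map $G\mapsto R(Y,z)+(F_1-mF_2,F_2)$ is a contraction of $L^2(0,\tau;X)$ for some $\tau$ independent of the data. This proves the lemma on $[0,\tau]$, with a bound on $N$. As $Y\in C([0,\tau];V)$, we can restart at time $\tau$, and finitely many steps cover $[0,T]$.
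\end{proof}

\begin{proof}[Proof of Proposition \ref{T3}]
Lemma \ref{LA} applies to \eqref{s1} with $(m,n)=(\mu,\kappa)$, and to the time reversal of \eqref{s2} with $(m,n)=(1,\mu\kappa)$. As before, we may assume $T\le T_1$.

Let $\zeta(t)$ be smooth, equal to $1$ on $[0,T/4]$ and to $0$ on $[3T/4,T]$. The pair $\zeta(t)(\varphi,r)$ solves the adjoint system with zero final data and source $\zeta'(t)(\varphi,r)$. Lemma \ref{LA} and \eqref{mid} therefore give
\[
\|\varphi(\cdot,0)\|^2+r(0)^2\le C\int_{\omega_T}\varphi^2 .
\]
For strong solutions of \eqref{s1} and \eqref{s2}, integration by parts yields
\[
\frac{\mathrm d}{\mathrm dt}\int_0^Ly\varphi
=\int_\omega v\varphi-y_x(0,t)r+\mu z\varphi_x(0,t)-z\int_0^Lb\varphi
=\int_\omega v\varphi-\kappa^{-1}(zr)' .
\]
Given compatible $H^1$ data, apply the Riesz argument of Theorem \ref{T2} to the linear form $\varphi|_{\omega_T}\mapsto-\int_0^Ly_0\varphi(\cdot,0)-\kappa^{-1}z_0r(0)$. We obtain a control $v\in L^2(\omega_T)$ whose strong solution satisfies
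\[
\int_0^Ly(\cdot,T)\varphi_T+\kappa^{-1}z(T)\varphi_T(0)=0\qquad\text{for all }\varphi_T\in H^1(0,L).
\]
Thus $y(\cdot,T)=0$ and $z(T)=0$. The proof of Theorem \ref{T1} now applies, with Lemma \ref{LA} in place of Proposition \ref{WP}.
\end{proof}

\end{document}
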